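\documentclass[11pt]{article}

\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\E}{E}
\newcommand{\Ep}[1]{\E[#1]}
\allowdisplaybreaks

\title{Sharp Bounds for the Raw Moments of\\ Bernoulli Sums with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
   Ahle showed that $\Ep{(X/\mu)^k}\le(\frac{k/\mu}{\log(1+k/\mu)})^k$ when $X$ is a sum of $n$ independent Bernoulli$(p)$ variables and $\mu=np$.
   We ask, for integer $k$, how far the independence can be relaxed.
   For $d$-wise independent summands we give an identity for the largest value of $\Ep{(X/n)^k}$.
   It shows that the Binomial value is exceeded by at most the largest possible probability that $X=n$.
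   For $p\le1/2$ we then find the least $d$ that guarantees Ahle's bound.
   We locate it to within one when $k$ and $\mu/k$ exceed an absolute constant, and up to a factor $1+o(1)$ and an additive constant whenever $k=o(n)$.
   For fair bits and $k=\sqrt n$ it is $(2+o(1))k/\log_2k$.
\end{abstract}

\section{Introduction}

A hash function colours $n$ balls, making each one \emph{red} with probability $p$ and \emph{blue} otherwise.
The colours of any $d$ balls are independent, and nothing more is promised.
We put the balls in an urn and draw $k$ times with replacement.
How likely can it be that we see only red?

With $X$ red balls in the urn, the probability is $\Ep{(X/n)^k}$.
We write $P$ for its value under full independence, and $P_d$ for its maximum over all $d$-wise independent colourings.
With derandomisation as one motivation, \cite{ahle} proved that
\begin{equation}\label{eq:A}
   P\le A:=p^k\left(\frac{k/\mu}{\log(1+k/\mu)}\right)^k,\qquad \mu=np.
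\end{equation}
Unlike the bounds that follow from \cite{latala}, this has no superfluous factor $C^k$.
The $k$ draws touch at most $k$ balls, so $P_d=P$ for $d\ge k$, and \eqref{eq:A} survives under $k$-wise independence.
This note is about $d<k$.

One thing can clearly go wrong: the whole urn may be red.
If $M_d$ is the largest probability of this event under $d$-wise independence, then $P_d\ge M_d$.
We show that nothing else matters, in the sense that for all parameters
\[
   \max\{P,M_d\}\le P_d\le P+M_d.
\]
For $p\le1/2$ we go on to estimate the excess $P_d-P$ closely enough to say where \eqref{eq:A} breaks down.
The answer can be far below $k$.
For $p=1/2$ and $k=\sqrt n$, independence of order $(2+o(1))k/\log_2k$ is necessary and sufficient.

\subsection{Related work}

The usual way to handle $d$-wise independence is through moments of order at most $d$, which agree with those of an independent sum.
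See \cite{sss} and \cite{br}, and \cite{skorski} for sharp bounds of this kind.
Moments of order above $d$ were considered by \cite{pass}, who proved a Khintchine inequality for $d$-wise independent signs and showed it to be sharp for pairwise independence.
To preserve \eqref{eq:A} we need more than the order of magnitude of a moment, since $A/P\to1$ when $k=o(\sqrt\mu)$.

Maximising $\Ep{X^k}$ given the first $d$ moments is a discrete moment problem.
\cite{prekopa} described the optimal bases of such linear programs, and showed that the same basis works for every objective with positive differences of order $d+1$ \citep[see also][]{denuit}.
Our extremal distribution is this classical one, and Lemma~\ref{lem:support} is not new.
What we add is the evaluation of its high moments and the resulting threshold.

The quantity $M_d$ has its own literature.
Write $d=2j+s$ with $s\in\{0,1\}$, and $\bar p=1-p$.
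\cite{bgp} proved that
\begin{equation}\label{eq:U}
   M_d\le U_d:=\frac{p^s}{V_j(n-s)},
   \qquad\text{where}\quad
   V_j(m)=\sum_{i=0}^j\binom mi\left(\frac{\bar p}{p}\right)^i.
\end{equation}
\cite{pyy} gave a lower bound for $d$ up to a small multiple of $np\bar p$, and \cite{bekk} found exact values for $p$ near $0$ and $1$.
The lower bound of \citeauthor{pyy} loses a factor $\exp(d^{1-o(1)})$ when $d$ is a power of $\mu$.
That is too much for our purpose, so we prove the estimate we need along the way.
It treats $\Ep{q(X)q(X+1)}$ as a quadratic form in the polynomial $q$, an idea used by \cite{brady} for Selberg's model problem in sieve theory.

\section{Bounds}

Throughout, $k\ge1$ and $1\le d<n$ are integers, $0<p<1$, $d=2j+s$ as above, and $x=k/\mu$.
We write $B_m$ for a Binomial$(m,p)$ variable, so that $P=\Ep{(B_n/n)^k}$.
All implied constants are absolute.

For $0\le z<n$, let $G(z)$ be the number of red draws before the first blue one, from an urn in which $z$ of the $n$ balls are red.
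Thus $\Pr[G(z)=l]=(1-z/n)(z/n)^l$ for $l\ge0$.

\begin{theorem}\label{thm:exact}
   There are integers $0\le z_1<\dots<z_d<n$ and a random variable $Y\in\{0,\dots,n-1\}$, depending only on $n$, $p$ and $d$, such that for every $k$
   \[
      P_d=P+(M_d-p^n)\,\Pr\big[G(Y)+G(z_1)+\dots+G(z_d)<k-d\big],
   \]
   where the $d+1$ summands are independent.
   A single colouring attains $P_d$ for all $k$.
\end{theorem}

The $z_i$ come from a linear program, and we give no closed form for them.
They play no part in the following consequence.

\begin{corollary}\label{cor:sum}
   We have $\max\{P,M_d\}\le P_d\le P+M_d$.
   If $p\le1/2$, then every $d$-wise independent colouring satisfies
   \[
      \Ep{(X/\mu)^k}\le\left(\frac{k/\mu}{\log(1+k/\mu)}\right)^k+p^{d-k}\min\{1,d/\mu\}^{\lfloor d/2\rfloor}.
   \]
\end{corollary}
\begin{proof}
   The lower bound holds by definition, and the upper bound is immediate from Theorem~\ref{thm:exact}.
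   Looking at just $d$ balls gives $M_d\le p^d$.
   For $p\le1/2$ and $j\ge1$, the last term of the sum in \eqref{eq:U} gives $V_j(n-s)\ge(\frac{n-s}{2jp})^j\ge(\frac{n}{dp})^j$.
   Hence
   \begin{equation}\label{eq:Usimple}
      M_d\le U_d\le p^d(d/\mu)^j,
   \end{equation}
   which also holds for $j=0$.
   Now use \eqref{eq:A} and divide by $p^k$.
\end{proof}

For $k<n$, let $D$ be the least $d\ge1$ with $P_d\le A$.
This is the independence needed to guarantee Ahle's bound.
Since $P_d$ is non-increasing in $d$ and $P_k=P$, we have $D\le k$.

\begin{theorem}\label{thm:threshold}
   There is an absolute constant $C_0$ such that the following holds for all $p\le1/2$.
   \begin{enumerate}
      \item[(a)] Suppose $k\le\mu/400$, and let $d_0$ be the least $d\ge1$ such that $P+U_d\le A$ or $d=k$.
      Then $d_0-7\le D\le d_0$.
      If $C_0\le k\le\mu/C_0$, then
      \[
         D\in\{d_0-1,\,d_0\}.
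      \]
      \item[(b)] Suppose $k\le n/C_0$, and let $\Lambda=\log(1/p)+\frac12\log(1+\mu/k)$. Then
      \[
         D=\left(1+O\!\left(\frac{\log\Lambda}{\Lambda}\right)\right)\frac{\log(1/A)}{\Lambda}+O(1).
      \]
   \end{enumerate}
\end{theorem}

We have $\Lambda\ge\frac12\log(n/k)$, so the first factor in (b) tends to $1$ whenever $k=o(n)$, whatever the size of $k/\mu$.
Two cases show the shape of the answer.

\begin{corollary}\label{cor:cases}
   If $p=1/2$ and $k=o(n)$, then $D=(2+o(1))\,k/\log_2(n/k)+O(1)$.
   If $\mu=n^\beta$ and $k=\lfloor n^\gamma\rfloor$ for fixed $\beta,\gamma\in(0,1)$, then as $n\to\infty$
   \[
      \frac Dk\to
      \begin{cases}
         (2-2\beta)/(2-\beta-\gamma)&\text{if }\gamma\le\beta,\\
         (1-\gamma)/(1-\beta)&\text{if }\gamma\ge\beta.
      \end{cases}
   \]
\end{corollary}
\begin{proof}
   In the first case $\log(1/A)\sim k\log2$ and $\Lambda\sim\frac12\log(n/k)$.
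   In the second, $\log(1/A)\sim(1-\max\{\beta,\gamma\})\,k\log n$ and $\Lambda\sim(1-\beta+\frac12\max\{\beta-\gamma,0\})\log n$.
\end{proof}

On this scale, the obvious choice $d=k$ is asymptotically optimal only when $\gamma=\beta$, that is, when the order of the moment is about the mean.

\subsection{The proof}

We first reduce to a question about $X$ alone, as in \cite{bgp}.
The first $d$ moments of $X$ are those of $B_n$.
Conversely, let $X\in\{0,\dots,n\}$ have these moments, and colour a uniformly random set of $X$ balls red.
Then any $i\le d$ given balls are all red with probability $\E\binom Xi/\binom ni=p^i$, so the colouring is $d$-wise independent.

With Section~\ref{sec:sub} in mind, we allow a general variable $S$ in place of $B_n$.

\begin{lemma}[\citealp{prekopa}]\label{lem:support}
   Let $S$ be a random variable on $\{0,\dots,n\}$.
   There are integers $0\le z_1<\dots<z_d<n$ and a random variable $X^*\in\{z_1,\dots,z_d,n\}$ with the same first $d$ moments as $S$, such that
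   \[
      Q(r):=\prod_{i=1}^d(r-z_i)\ge0\qquad\text{for all integers }r\ge0.
   \]
   The $z_i$ form $j$ pairs of consecutive integers, together with $z_1=0$ if $d$ is odd.
\end{lemma}
\begin{proof}
   Maximise the moment of order $d+1$ over distributions on $\{0,\dots,n\}$ with the given lower moments.
   This linear program is feasible and bounded, with $d+1$ independent equality constraints, so it has an optimal basis.
   That is, some set $I$ of $d+1$ points supports an optimal distribution, and the polynomial of degree at most $d$ that agrees with $r^{d+1}$ on $I$ is at least $r^{d+1}$ on $\{0,\dots,n\}$.
   The second property says that $\prod_{z\in I}(r-z)\le0$ on $\{0,\dots,n\}$.
   Taking $r=n$ shows $n\in I$, and dividing by $r-n$ shows $Q(r)\ge0$ for $r<n$.
   For $r\ge n$ we have $Q(r)>0$.

   It follows that each non-negative integer other than a root has an even number of roots above it.
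   So every maximal run of consecutive roots has even length, except possibly a run containing $0$.
   We pair the roots starting from the top.
\end{proof}

If $X\in\{0,\dots,n\}$ shares its first $d$ moments with $S$, then $\Pr[X=n]\,Q(n)\le\Ep{Q(X)}=\Ep{Q(S)}$, with equality for $X^*$.
So the largest value of $\Pr[X=n]$ is
\begin{equation}\label{eq:MS}
   M(S):=\Pr[X^*=n]=\Ep{Q(S)}/Q(n),
\end{equation}
and in particular $M_d=M(B_n)$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
   Let $H$ be the polynomial of degree at most $d$ that agrees with $(r/n)^k$ at $z_1,\dots,z_d,n$.
   Fix an integer $0\le r<n$, and put $u_0=r/n$ and $u_i=z_i/n$.
   Let $h_m$ be the complete homogeneous symmetric polynomial of degree $m$, with $h_m=0$ for $m<0$.
   The divided difference of $u^k$ at $d+2$ points is $h_{k-d-1}$ of those points, so the interpolation error is
   \begin{align*}
      H(r)-(r/n)^k
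      &=(1-u_0)\prod_{i=1}^d(u_0-u_i)\cdot h_{k-d-1}(u_0,\dots,u_d,1)
      \\&=\frac{Q(r)}{Q(n)}\sum_{m<k-d}h_m(u_0,\dots,u_d)\prod_{i=0}^d(1-u_i).
   \end{align*}
   The term with index $m$ is the probability that $G(r)+G(z_1)+\dots+G(z_d)=m$.
   Hence the sum over $m$ is
   \[
      \theta(r):=\Pr[G(r)+G(z_1)+\dots+G(z_d)<k-d]\in[0,1].
   \]
   In particular $H(r)\ge(r/n)^k$ on $\{0,\dots,n\}$.
   For every $X\in\{0,\dots,n\}$ with the same first $d$ moments as $S$, we get
   \begin{equation}\label{eq:general}
      \Ep{(X/n)^k}\le\Ep{H(X)}=\Ep{H(S)}
      =\Ep{(S/n)^k}+\sum_{r<n}\Pr[S=r]\,\frac{Q(r)}{Q(n)}\,\theta(r),
   \end{equation}
   with equality for $X^*$.

   Now take $S=B_n$.
   By \eqref{eq:MS}, the weights of the $\theta(r)$ add up to $M_d-p^n$, which is positive because $d<n$.
   The theorem follows on defining $Y$ by
   \begin{equation}\label{eq:Y}
      (M_d-p^n)\Pr[Y=r]=\Pr[B_n=r]\,Q(r)/Q(n),\qquad 0\le r<n.
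   \end{equation}
   Neither $Y$ nor $X^*$ depends on $k$.
\end{proof}

\subsection{Lower bound}

The bound $P_d\ge M_d$ says nothing once $M_d<P$, and this can happen while \eqref{eq:A} still fails.
The next theorem estimates the excess over the Binomial moment even when it is a tiny fraction of that moment.

\begin{theorem}\label{thm:lower}
   Let $p\le1/2$, $d\le\mu/400$ and $k>d$. Then
   \[
      1-7\sqrt{\frac d\mu}-\frac{15\,pd}{k-d}\;\le\;\frac{P_d-P}{U_d}\;\le\;1.
   \]
\end{theorem}

We have to show that the waiting times in Theorem~\ref{thm:exact} are short, which means that their urns are not almost entirely red.
The tool is that a unit shift barely changes a polynomial of low degree.

\begin{lemma}\label{lem:shift}
   Let $j\le m$, and give the real polynomials of degree at most $j$ the norm $\|q\|^2=\Ep{q(B_m)^2}$.
   Then $\max_{q\ne0}q(m)^2/\|q\|^2=V_j(m)$.
   If moreover $p\le1/2$ and $j\le mp/400$, then
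   \[
      \|q(\cdot+1)-q\|\le2\sqrt{j/(mp)}\,\|q\|.
   \]
\end{lemma}
\begin{proof}
   The Krawtchouk polynomials $K_i$, of degree $i$, are defined by the formal series
   \[
      \sum_{i\ge0}K_i(r)t^i=(1+\bar pt)^r(1-pt)^{m-r}.
   \]
   At $r=B_m$, the product of this series in $t$ and in $t'$ has expectation $(1+p\bar p\,tt')^m$.
   So the $K_i$ are orthogonal, with $\|K_i\|^2=\binom mi(p\bar p)^i$.
   As $K_i(m)=\binom mi\bar p^{\,i}$, the first claim is the Cauchy--Schwarz inequality with its equality case.

   Replacing $r$ by $r+1$ multiplies the series by $1+t/(1-pt)$.
   Hence $q(\cdot+1)-q=\sum_{l\ge1}p^{l-1}L^lq$, where $L$ is the linear map with $LK_i=K_{i-1}$ and $LK_0=0$.
   By orthogonality,
   \[
      \|L\|=\sqrt{\frac{j}{(m-j+1)p\bar p}}\le\frac32\sqrt{\frac j{mp}}\le\frac3{40},
   \]
   and so $\sum_{l\ge1}p^{l-1}\|L\|^l\le2\sqrt{j/(mp)}$.
\end{proof}

The first claim contains \eqref{eq:U}: with $m=n-s$ we have $\Pr[X=n]\,n^sq(m)^2\le\Ep{X^sq(X-s)^2}=\mu^s\|q\|^2$.
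Here and below we use the standard identities
\[
   \Ep{B_mf(B_m)}=mp\,\Ep{f(B_{m-1}+1)},
   \qquad
   \Ep{(m-B_m)f(B_m)}=m\bar p\,\Ep{f(B_{m-1})}.
\]

Call a polynomial \emph{paired} if it equals $q(r)q(r+1)$ for some real $q\ne0$ of degree at most $j$.
A shift of a paired polynomial is paired.
By Lemma~\ref{lem:support}, $Q(r)$ is $r^s$ times a paired polynomial.

\begin{lemma}\label{lem:paired}
   Let $p\le1/2$ and $d\le\mu/400$.
   \begin{enumerate}
      \item[(a)] If $F(r)=r^sg(r)$ with $g$ paired, and $n-2\le m\le n$, then $\Ep{F(B_m)}>0$ and $\Ep{F(B_m+1)}\le2\,\Ep{F(B_m)}$.
      \item[(b)] $M_d\ge(1-6\sqrt{d/\mu})\,U_d\ge0.7\,U_d$.
   \end{enumerate}
\end{lemma}
\begin{proof}
   Put $\eta=2\sqrt{d/\mu}\le1/10$.
   For $n-3\le m\le n$ we have $j/(mp)\le d/\mu$, because $j\le d/2$ and $n\ge800$.
   So for $g(r)=q(r)q(r+1)$, Lemma~\ref{lem:shift} and the Cauchy--Schwarz inequality give
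   \begin{equation}\label{eq:form}
      \Ep{g(B_m)}\ge(1-\eta)\|q\|^2>0,
      \qquad
      \Ep{g(B_m+1)}\le(1+\eta)^3\|q\|^2\le\tfrac32\,\Ep{g(B_m)}.
   \end{equation}
   This proves (a) for $s=0$.
   For $s=1$, let $g_i=\Ep{g(B_{m-1}+i)}$.
   Then $g_1>0$ and $g_2\le\frac32g_1$, by \eqref{eq:form} for $g(\cdot+1)$.
   Now $\Ep{F(B_m)}=mp\,g_1$, while
   \[
      \Ep{F(B_m+1)}=mp\,g_2+p\,g_2+\bar p\,g_1\le\tfrac32(mp+1)g_1\le2mp\,g_1.
   \]

   For (b), let $m=n-s$ and write $Q(r)=r^sg(r-s)$ with $g(r)=q(r)q(r+1)$.
   Here $q$ is monic, with real roots smaller than $m$, so $0<q(m)\le q(m+1)$.
   Lemma~\ref{lem:shift} gives
   \[
      g(m)\le q(m+1)^2\le V_j(m)\,\|q(\cdot+1)\|^2\le V_j(m)(1+\eta)^2\|q\|^2.
   \]
   By \eqref{eq:MS} and \eqref{eq:form},
   \[
      M_d=p^s\,\frac{\Ep{g(B_m)}}{g(m)}\ge\frac{1-\eta}{(1+\eta)^2}\,U_d\ge(1-3\eta)\,U_d.\qedhere
   \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
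   The upper bound follows from Corollary~\ref{cor:sum} and \eqref{eq:U}.
   For the lower bound we estimate the mean of $T=G(Y)+G(z_1)+\dots+G(z_d)$, using $\Ep{G(z)}=z/(n-z)$.

   We claim that $\Ep{G(z_i)}\le7p$ for all $i$.
   If $d=1$, then $z_1=0$ and this is clear.
   Otherwise $z_d=z_{d-1}+1$, and $F(r)=\prod_{i\le d-2}(r-z_i)$ is non-negative on the non-negative integers and has the form in Lemma~\ref{lem:paired}(a).
   The polynomial $(n-r)(r-z_{d-1})F(r)$ has degree $d$.
   It is positive at $z_d$ and vanishes at all other possible values of $X^*$.
   Its expectation at $X^*$, and hence at $B_n$, is therefore non-negative.
   Equivalently,
   \[
      \Ep{(B_{n-1}-z_{d-1})F(B_{n-1})}\ge0.
   \]
   With $F_i=\Ep{F(B_{n-2}+i)}$, this reads $z_{d-1}(pF_1+\bar pF_0)\le(n-1)pF_1$.
   Since $F_0>0$, $0\le F_1\le2F_0$ and $\mu\ge400$, we obtain
   \[
      \frac{z_d}{n}\le\frac{2p}{1+p}+\frac p{400}\le\min\{2.01\,p,\;0.67\},
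   \]
   and the claim follows.

   Next we bound $\Ep{G(Y)}$.
   For $1\le r<n$,
   \[
      \frac r{n-r}\Pr[B_n=r]=\frac{n-r+1}{n-r}\cdot\frac p{\bar p}\,\Pr[B_n=r-1]\le4p\Pr[B_n=r-1].
   \]
   So \eqref{eq:Y}, Lemma~\ref{lem:paired}(a) and \eqref{eq:MS} give
   \[
      (M_d-p^n)\,\Ep{G(Y)}\le4p\,\frac{\Ep{Q(B_n+1)}}{Q(n)}\le8p\,M_d.
   \]
   Altogether $(M_d-p^n)\Ep{T}\le(7d+8)p\,M_d\le15\,pd\,U_d$.
   By Theorem~\ref{thm:exact} and Markov's inequality,
   \[
      P_d-P\ge M_d-p^n-\frac{15\,pd}{k-d}\,U_d.
   \]

   Finally, with $m=n-s$, the ratio $p^n/U_d=p^mV_j(m)$ is the probability that a Binomial$(m,\bar p)$ variable is at most $j$.
   As $j\le m/4$ and $\bar p\ge1/2$, Chebyshev's inequality bounds this by $4/m\le4/\mu\le\sqrt{d/\mu}$.
   Lemma~\ref{lem:paired}(b) then gives $M_d-p^n\ge(1-7\sqrt{d/\mu})\,U_d$.
\end{proof}

When $d$ is large compared to $\mu$, a rough bound will be enough.

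\begin{lemma}\label{lem:rough}
   For $p\le1/2$ and all $1\le d<n$,
   \[
      \log(1/M_d)\le d\log(1/p)+\tfrac d2\log(1+\mu/d)+O(d).
   \]
\end{lemma}
\begin{proof}
   Take $n'=\max\{n,\lceil400d/p\rceil\}$ balls, colour them so as to maximise the probability that all are red, and keep the first $n$.
   Lemma~\ref{lem:paired}(b) applies to the larger urn, so $M_d\ge0.7\,p^s/V_j(n')$.
   This settles $j=0$.
   For $j\ge1$ we have $V_j(n')\le(en'/(jp))^j$, and hence $M_d\ge0.7\,p^d(j/(en'p))^j$.
   It remains to note that $j\ge d/3$ and $n'p\le401(\mu+d)$.
\end{proof}

\subsection{The threshold}

To compare $P_d$ with $A$ we need to know how much room \eqref{eq:A} leaves.
Following \cite{ahle}, a variable $S\ge0$ with mean $\mu$ is \emph{sub-Poissonian} if $\Ep{e^{tS}}\le\exp(\mu(e^t-1))$ for all $t>0$.
Sums of independent Bernoulli variables are examples.
Theorem~1 of that paper states that for such $S$ and every $\alpha>0$,
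\[
   \Ep{(S/\mu)^k}\le e^{k\psi(\alpha)},
   \qquad\text{where}\quad
   \psi(\alpha)=\alpha-1+\log\frac{x}{\log(1+\alpha x)}.
\]
The choice $\alpha=1$ gives \eqref{eq:A}, and we gain a little by moving away from it.

\begin{lemma}\label{lem:gap}
   Let $S$ be sub-Poissonian with mean $\mu=np$, and let $\delta=x/(1+x)$.
   Then $A-\Ep{(S/n)^k}\ge\delta^2A/21$.
\end{lemma}
\begin{proof}
   The inequality $v/\log(1+v)\le1+v/2$ gives, for $1-\delta/5\le\alpha\le1$,
   \[
      \psi'(\alpha)=1-\frac{x}{(1+\alpha x)\log(1+\alpha x)}
      \ge1-\frac1\alpha+\frac{x}{2(1+\alpha x)}
      \ge-\frac\delta4+\frac\delta2.
   \]
   So $\psi(1-\delta/5)\le\psi(1)-\delta^2/20$, and $\Ep{(S/n)^k}\le e^{-\delta^2/20}A\le(1-\delta^2/21)A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
   Corollary~\ref{cor:sum} and \eqref{eq:U} give $D\le d_0$.
   Since $x\le1/400$, Lemma~\ref{lem:gap} gives
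   \begin{equation}\label{eq:gap}
      A-P\ge x^3A\ge x^3p^k.
   \end{equation}
   Comparing sums term by term, $V_j(n)\le\frac n{n-j}V_j(n-1)$ and $V_{j+1}(n)\ge\frac{n\bar p}{(j+1)p}V_j(n-1)$.
   For $d<k$ it follows that
   \begin{equation}\label{eq:ratio}
      \frac{U_{d+1}}{U_d}\le
      \begin{cases}
         pn/(n-j)\le2/3&\text{if $d$ is even,}\\
         (j+1)/(n\bar p)\le x&\text{if $d$ is odd.}
      \end{cases}
   \end{equation}

   If $D+7>k$, then $d_0\le D+7$ by definition.
   Otherwise Lemma~\ref{lem:paired}(b) gives $U_{D+1}\le\frac23U_D\le M_D\le P_D\le A$.
   Six more steps of \eqref{eq:ratio} give $U_{D+7}\le x^3A\le A-P$, so again $d_0\le D+7$.

   Now let $C_0\le k\le\mu/C_0$ with $C_0\ge400$.
   We may assume $d_0\ge3$, and must show that $P_d>A$ for $d=d_0-2$.
   By the choice of $d_0$ and \eqref{eq:ratio},
   \[
      A-P<U_{d+1}\le\tfrac23U_d.
   \]
   It therefore suffices that the two error terms in Theorem~\ref{thm:lower} add up to at most $1/3$.
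   We have $d/\mu\le1/C_0$.
   If $d\le11$, then $pd/(k-d)\le11/(C_0-11)$.
   If $d\ge12$, then \eqref{eq:gap} and \eqref{eq:Usimple} give $x^3p^k<U_{d+1}\le p^dx^{d/2}$.
   Hence $p^{k-d}\le x^{d/4}\le C_0^{-d/4}$, and
   \[
      \frac{pd}{k-d}\le\frac{4p\log(1/p)}{\log C_0}\le\frac{4}{e\log C_0}.
   \]
   In both cases the errors are small enough when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
   Let $a=\log(1/A)$.
   For large $C_0$, the number $\Lambda\ge\frac12\log(n/k)$ is large, and $A^{1/k}\le p(1+x/2)=p+k/(2n)\le0.6$.
   In particular $a\ge k/2$.

   For $d\le k$, the proof of Corollary~\ref{cor:sum} gives $M_d\le p^d\min\{1,d/\mu\}^j\le2^je^{-2j\Lambda}$, and so
   \begin{equation}\label{eq:Mupper}
      \log(1/M_d)\ge(d-1)\Lambda-2d.
   \end{equation}
   As $1/\delta=1+\mu/k\le e^{2\Lambda}$, Lemma~\ref{lem:gap} gives $A-P\ge e^{-a-4\Lambda-4}$.
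   Thus $P+M_d\le A$ as soon as $d\le k$ and $d(\Lambda-2)\ge a+5\Lambda+4$.
   Since $D\le k$ in any case,
   \begin{equation}\label{eq:Dupper}
      D\le\left\lceil\frac{a+5\Lambda+4}{\Lambda-2}\right\rceil=\big(1+O(1/\Lambda)\big)\frac a\Lambda+O(1).
   \end{equation}

   In the other direction, $M_D\le P_D\le A$.
   Put $u=D/k\le1$, so that $1+\mu/D\le(1+\mu/k)/u$.
   Lemma~\ref{lem:rough} gives
   \[
      \frac12\le\frac ak\le u\big(\Lambda+O(\log(e/u))\big).
   \]
   For large $\Lambda$ this forces $u\ge\Lambda^{-2}$.
   Substituting back, $a\le D(\Lambda+O(\log\Lambda))$, as required.
\end{proof}

\section{Sub-Poissonian Random Variables}\label{sec:sub}

Ahle's bound covers all independent sums of variables in $[0,1]$, with arbitrary means.
Asymptotically, this wider class needs no more independence than the urn.

\begin{theorem}\label{thm:general}
   Theorem~\ref{thm:threshold}(b) remains true, for $p\le1/2$ and $k\le n/C_0$, if $D$ is replaced by the least $d$ such that $\Ep{(X/n)^k}\le A$ for every sum $X$ of $n$ variables in $[0,1]$ that are $d$-wise independent and have total mean $np$.
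\end{theorem}
\begin{proof}
   The lower bound is inherited, so we prove \eqref{eq:Dupper}.
   Replace each summand $X_i$ by the indicator of $W_i\le X_i$, where the $W_i$ are uniform on $[0,1]$ and independent of each other and of the summands.
   This keeps the means and the $d$-wise independence, and by Jensen's inequality it does not decrease $\Ep{X^k}$.
   Let $S$ be a sum of fully independent Bernoulli variables with the same means.
   It shares its first $d$ moments with the new $X$, so $d=k$ is enough.
   For $d\le k$, \eqref{eq:general} gives
   \[
      \Ep{(X/n)^k}\le\Ep{(S/n)^k}+M(S).
   \]
   Lemma~\ref{lem:gap} applies to $S$, so we only need \eqref{eq:Mupper} for $M(S)$.

   By Maclaurin's inequality, $M(S)\le\E\binom Sd/\binom nd\le p^d$.
   If $2\le d\le\mu$, we use instead that $\Ep{e^{\pm t(S-\mu)}}\le e^{\mu t^2}$ for $0<t\le1$, and that $v^{2j}\le(2j/(et))^{2j}e^{t|v|}$.
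   With $t=\sqrt{j/\mu}$ this gives $\Ep{(S-\mu)^{2j}}\le2(4j\mu/e)^j$, and so
   \[
      M(S)\le\frac{\Ep{(S-\mu)^{2j}}}{(n-\mu)^{2j}}\le2p^{2j}(3d/\mu)^j.
   \]
   In every case $M(S)\le2\cdot6^jp^{2j}(1+\mu/d)^{-j}\le2\cdot6^je^{-2j\Lambda}$, which implies \eqref{eq:Mupper}.
\end{proof}

One might hope to explain these results by showing that the sums themselves stay sub-Poissonian.
That takes far more independence.

\begin{theorem}\label{thm:sub}
   Let $p\le1/2$, and suppose that $X$ is sub-Poissonian for every $d$-wise independent colouring.
   Then $d=\Omega(n)$ and $d\ge n\big(1-O(1/\log(1/p))\big)$.
\end{theorem}
\begin{proof}
   Taking $e^t=1/p$ in $M_de^{tn}\le\exp(\mu(e^t-1))$ gives $M_d\le(pe^{1-p})^n$.
   With $u=d/n$, Lemma~\ref{lem:rough} then yields
   \[
      (1-u)\log(1/p)\le1-p+\tfrac u2\log(1+1/u)+O(u).
   \]
   The right side is bounded, which proves the second claim.
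   For $p\le1/2$ we have $1-p\le\frac34\log(1/p)$.
   So either $u\ge1/4$, or $(\frac14-u)\log2\le\frac u2\log(1+1/u)+O(u)$.
   In both cases $u$ is bounded away from $0$.
\end{proof}

For $n$ fair bits and $k=\sqrt n$, guaranteeing the hypothesis of Ahle's theorem thus takes independence of order $n$, while guaranteeing the bound \eqref{eq:A} takes only $(4+o(1))\sqrt n/\log_2n$.

\end{document}
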